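# How Much Randomness Does Robust Fair Learning Need? A Tight Tradeoff for Group-Blind Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite domain, the optimal group-aware fair classifier becomes robust to distribution shift once it may randomize on a single point. We ask how much randomness a learnable hypothesis class needs. We study Demographic Parity between two groups with a fixed tolerance $\tau\in(0,1)$, when the true group is not guaranteed to be an input. Consider any feature distribution, and any class of pseudo-dimension $d$ that contains the all-reject rule and a deterministic rule able to violate the tolerance on equal-sized groups. We prove that if the class is deterministic, its optimal fair accuracy jumps by $\Omega(1/d)$ under arbitrarily small shifts. If the class is robust, then on some distribution its near-optimal fair members randomize on an $\Omega(1/d)$ fraction of the population. For atomless features, both bounds have the optimal order in $d$. As a consequence, no such deterministic class, of any dimension, is properly learnable when the tolerance must truly be met. For atomless features, the best excess error of proper learning over classes that randomize on at most a $\rho$ fraction, from $n$ samples with shift $\epsilon$, is $\Theta(\epsilon+\min\{n^{-1/3},(\rho n)^{-1/2}\})$. Constants depend on the tolerance and on the size of the possible violation.

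## 1. Introduction

Without constraints, the best accuracy in a hypothesis class changes little when the data distribution changes little (Kearns & Li, 1988). Fairness constraints can destroy this property. Konstantinov & Lampert (2022) construct classes on which fair learning is vulnerable to malicious noise. Blum et al. (2024) reduce the damage by adding noise to the predictions.

The paper *Optimal Fair Learning Robust to Adversarial Distribution Shift* (Anonymous, n.d.), henceforth OFL, shows that much less randomness can suffice. Over all group-aware classifiers on a finite domain, the Fair Bayes Optimal Classifier (Fair BOC) has locally Lipschitz accuracy and randomizes on at most one point.

This leaves open whether the models that are actually trained need randomness. The counterexample of OFL for deterministic classifiers relies on heavy atoms and exact parity. With continuous features and a tolerance, one might expect to restore fairness by moving the decision boundary slightly. On the positive side, the theorem of OFL concerns the class of all classifiers, which cannot be learned on a continuous domain.

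We answer the question for general hypothesis classes, in the setting where the classifier is not guaranteed to see the true group. This includes group-blind prediction and prediction from a recorded attribute that is occasionally wrong.

### 1.1. Overview of Our Results

Throughout, there are two groups and a fixed tolerance $\tau\in(0,1)$. Every class contains the all-reject rule. The lower bounds concern *non-trivial* classes, which contain a deterministic rule that can violate the tolerance on equal-sized groups (Definition 2). They hold for every fixed feature distribution, even one known to the learner.

- **Non-robustness is universal.** If a class has dimension $d$ and its members randomize on mass at most $\rho$, its fair optimum jumps by at least $\Omega(1/d)-3\rho/\tau$ (Corollary 1). For deterministic classes of finite dimension, jumps occur near any balanced distribution whose Fair BOC at a slightly larger tolerance lies in the class and exhausts that tolerance (Theorem 1).
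- **The tradeoff is tight.** For atomless features, every deterministic class of dimension $d_0$ has two extensions of dimension $O(d_0+k)$. One is deterministic and has jumps of at most $2/k$. The other is Lipschitz and randomizes on mass at most $1/k$ (Theorem 2).
- **Determinism changes the learning rate.** No fixed non-trivial deterministic class is properly learnable under a hard fairness constraint (Corollary 2). For atomless features, deterministic classes that grow with the sample size achieve excess error of order $n^{-1/3}$ and no better. Randomized classes achieve $n^{-1/2}$, and Theorem 3 gives the full interpolation.

Particular classes can be far worse than the general bound. For halfspaces with Gaussian features, the fair optimum can fall from $1$ to $1/2+O(\tau)$ (Claim 1). The assumption on the group attribute is necessary: if the true group is always an input, four randomized points suffice (Claim 2). Appendix B extends the worst-case lower bounds to Equal Opportunity, Predictive Equality and Equalized Odds.

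On $N$ equally likely points, our lower bound says that a robust class of dimension $d$ must randomize on $\Omega(N/d)$ points. A single randomized point is therefore possible only when $d$ is of order $N$.

### 1.2. Geometric Intuition Behind our Results

Disparity is a linear function of the classifier. Call $f$ a *trap* if its disparity equals $\tau$ and no nearby member of the class has smaller disparity. If the labels favor $f$, an arbitrarily small shift makes $f$ and all its neighbors unfair, and the optimum jumps.

We must find a trap in a class about which we know only its dimension. Cover the class by a net of size $e^{O(d)}$, and let $f$ be a member far from the net, as measured by a soft minimum of distances. At such a maximizer, the negative gradient of the soft minimum is almost locally minimized by $f$. It is also strongly correlated with $f$. We can therefore read it as the group membership function of a population on which $f$ is unfair.

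The error in this linear approximation is about $ds^2$ for a move that changes mass $s$. A small quadratic term contributes about $s$ for the same move, because deterministic decisions change by whole units. It absorbs the error whenever $s\lesssim 1/d$. Escaping by small steps thus requires fractional changes on a set of mass at least of order $1/d$.

## 2. Problem Formulation

A distribution $\mathcal P$ generates features $X\in\mathcal X$, a group $Z\in\{A,D\}$ and a label $Y\in\{0,1\}$. A classifier is a measurable function $g:\mathcal X\to[0,1]$ giving the probability of acceptance. The features may include a recorded group attribute, but fairness refers to $Z$.

**Definition 1 (Demographic Parity with tolerance).** The disparity of $g$ is
$$\Delta(g,\mathcal P)=\mathbb E[g(X)\mid Z=A]-\mathbb E[g(X)\mid Z=D].$$
We call $g$ *fair* if $|\Delta(g,\mathcal P)|\le\tau$.

Fix a feature distribution $\mu$. Write $\langle u,v\rangle=\int uv\,d\mu$ and $\|u\|=\int|u|\,d\mu$. Let $\mathcal B(\mu)$ be the set of *balanced* distributions, in which $X\sim\mu$ and each group has mass $1/2$. For $\mathcal P\in\mathcal B(\mu)$, put
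$$a_{\mathcal P}(x)=2\Pr[Z=A\mid x]-1,\qquad c_{\mathcal P}(x)=2\Pr[Y=1\mid x]-1 .$$
Then $\int a_{\mathcal P}\,d\mu=0$, and
$$\Delta(g,\mathcal P)=2\langle a_{\mathcal P},g\rangle,\qquad \mathrm{Acc}(g,\mathcal P)=\Pr[Y=0]+\langle c_{\mathcal P},g\rangle. \tag{1}$$

If two distributions are at total variation distance $\epsilon$, the accuracy of any $g$ differs between them by at most $\epsilon$. For each group $z$ we also have
$$\mathcal P'(z)\,\big|\mathbb E_{\mathcal P'}[g\mid z]-\mathbb E_{\mathcal P}[g\mid z]\big|\le\epsilon. \tag{2}$$
Indeed, the left side is the change in expectation of $(g-\mathbb E_{\mathcal P}[g\mid z])\mathbf 1[Z=z]$, whose values lie in an interval of length one.

### 2.1. Fair Optimum of a Hypothesis Class

Every class $\mathcal F$ is assumed to contain the constant $0$. Its fair optimum is
$$\mathrm{OPT}_{\mathcal F}(\mathcal P)=\sup\{\mathrm{Acc}(g,\mathcal P): g\in\mathcal F\text{ is fair on }\mathcal P\}.$$
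We call $\mathcal F$ *robust* if $\mathrm{OPT}_{\mathcal F}$ is continuous in total variation on $\mathcal B(\mu)$. Asking only for continuity strengthens our lower bounds.

**Definition 2 (Non-trivial class).** $\mathcal F$ is *non-trivial with margin* $\eta>0$ if it contains a deterministic $h$ with $2\min\{\mu(h=0),\mu(h=1)\}=\tau+\eta$.

By (1), the quantity $2\min\{\mu(h=0),\mu(h=1)\}$ bounds $|\Delta(h,\mathcal P)|$ on $\mathcal B(\mu)$. The bound is attained by $a_{\mathcal P}=(h-v)/\max\{v,1-v\}$, where $v=\mu(h=1)$. So a deterministic class fails to be non-trivial exactly when all its members are fair on every balanced distribution.

**Definition 3 (Randomization).** Let $R(g)=\{x:0<g(x)<1\}$. A class is *$\rho$-randomized* if $\mu(R(g))\le\rho$ for all its members.

For atomless $\mu$, a class whose members randomize on finitely many points is $0$-randomized.

**Definition 4 (Entropy).** Let $M(s)$ be the largest number of members of $\mathcal F$ whose pairwise $\|\cdot\|$-distances exceed $s$. Put $L(s)=\max\{3,\ln M(s)\}$, which may be infinite.

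By *dimension* we mean pseudo-dimension, which is VC dimension for deterministic classes. A class of dimension at most $d$ has $M(s)\le e(d+1)(2e/s)^d$ (Haussler, 1995).

## 3. Robustness to Adversarial Distribution Shift

### 3.1. Non-Robustness of Nearly Deterministic Classes

We begin with an example, proved in Appendix A.

**Claim 1 (Non-Robustness of Halfspaces).** *Let $\mu$ be a standard Gaussian in any dimension, and let $\mathcal F$ be the affine halfspaces. There are absolute constants $\tau_0,C>0$ such that, for $\tau\le\tau_0$, there are arbitrarily close pairs of distributions in $\mathcal B(\mu)$ whose fair optima are $1$ and at most $1/2+C\tau$.*

The general result uses the smooth variational principle of Borwein & Preiss (1987), in the following form (Borwein & Zhu, 2005, Theorem 2.5.2).

> Let $K$ be a closed bounded subset of a Hilbert space, and let $G:K\to\mathbb R$ be continuous and bounded above. Let $h\in K$, and let $(\delta_i)$ be positive and summable. There are $f,g_0,g_1,\ldots\in K$ such that $G(f)\ge G(h)$ and $f$ maximizes $G(g)-\sum_i\delta_i\|g-g_i\|_2^2$ over $K$.

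Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in $L_1(\mu)$, which is also its closure in $L_2(\mu)$. If $\mathcal F$ is $\rho$-randomized, then so is $\overline{\mathcal F}$. This follows from Fatou's lemma along an almost everywhere convergent subsequence.

**Lemma 1 (Existence of Traps).** *Let $0<\kappa\le1/6$, and let $\mathcal F$ be $\kappa^2$-randomized with $L=L(\kappa^2)<\infty$. For every deterministic $h\in\mathcal F$, there are $f\in\overline{\mathcal F}$ and $b:\mathcal X\to[-1,1]$ such that:*

1. *$\|f-h\|\le3\kappa$ and $\|b-(2h-1)\|\le13\kappa$;*
2. *$\langle b,g-f\rangle\ge0$ for every $g\in\mathcal F$ with $\mu(g\ne f)\le\kappa^3/L$.*

*Proof.* Let $f_1,\dots,f_M$ be a largest $\kappa^2$-separated subset of $\mathcal F$, and put $u_j=\mathbf 1[f_j=1]$. Every member of $\overline{\mathcal F}$ is within $2\kappa^2$ of some $u_j$. Since $u_j$ is Boolean, the distance
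$$\|g-u_j\|=\|u_j\|+\langle1-2u_j,g\rangle$$
is affine in $g$. The same is true of $\|g-h\|$.

**The potential.** Put $m=L/\kappa^2$ and
$$S(g)=-\frac1m\ln\sum_je^{-m\|g-u_j\|},\qquad G(g)=S(g)-\kappa\|g-h\|-\kappa\int g(1-g)\,d\mu .$$
The value $S(g)$ lies between $\min_j\|g-u_j\|-(\ln M)/m$ and $\min_j\|g-u_j\|$. Hence $-\kappa^2\le S\le2\kappa^2$ on $\overline{\mathcal F}$.

Apply the variational principle on $\overline{\mathcal F}$ with $\sum_i\delta_i=\kappa/2$. We obtain $f$ with $G(f)\ge G(h)$ that maximizes
$$G(g)-\frac\kappa2\int(g-\bar g)^2\,d\mu, \tag{3}$$
where $\bar g=(2/\kappa)\sum_i\delta_ig_i$ takes values in $[0,1]$. The inequalities $-\kappa^2\le G(h)\le G(f)\le2\kappa^2-\kappa\|f-h\|$ give $\|f-h\|\le3\kappa$.

**The gradient.** Let $\pi$ be the probability vector with $\pi_j\propto e^{-m\|f-u_j\|}$, and let $\bar u=\sum_j\pi_ju_j$. Then
$$\|\bar u-f\|\le\sum_j\pi_j\|f-u_j\|=S(f)+\frac1m\sum_j\pi_j\ln\frac1{\pi_j}\le3\kappa^2 .$$
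Define
$$b_0=2\bar u-1+\kappa\big[(1-2h)+(1-2f)+(f-\bar g)\big],\qquad b=\frac{b_0}{1+3\kappa}.$$
Then $|b|\le1$, and
$$\|b-(2h-1)\|\le 3\kappa+3\kappa+2\|\bar u-h\|\le12\kappa+6\kappa^2\le13\kappa .$$

**The trap.** Let $g\in\mathcal F$ and $w=g-f$. The numbers $\langle1-2u_j,w\rangle$ lie in $[-\|w\|,\|w\|]$, so Hoeffding's lemma gives
$$S(g)-S(f)=-\frac1m\ln\sum_j\pi_je^{-m\langle1-2u_j,w\rangle}\ge\langle1-2\bar u,w\rangle-\frac m2\|w\|^2 .$$
The other terms of (3) are affine or quadratic, and we expand them exactly. Since $f$ maximizes (3),
$$\langle b_0,w\rangle\ge\frac\kappa2\int w^2\,d\mu-\frac m2\|w\|^2 .$$
By Cauchy–Schwarz, $\|w\|^2\le\mu(w\ne0)\int w^2\,d\mu$. The right side is therefore nonnegative when $\mu(w\neq0)\le\kappa/m=\kappa^3/L$. □

Our main result plants this trap inside a given distribution.

**Theorem 1 (Universal Non-Robustness).** *Let $\mathcal F$ be $\rho$-randomized, let $\mathcal P\in\mathcal B(\mu)$, and let $\eta>0$. Suppose that a deterministic $h\in\mathcal F$ has $|\Delta(h,\mathcal P)|=\tau+\eta$ and is a Fair BOC at that tolerance. That is, $h$ is most accurate among all classifiers with $|\Delta|\le\tau+\eta$. Put*
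$$\kappa=\frac{\eta}{200},\qquad \delta=\frac{\kappa^4}{L(\kappa^2)}-\frac{3\rho}{\tau}.$$
*If $\delta>0$, there are distributions $\mathcal Q_t\in\mathcal B(\mu)$, for $|t|\le\kappa$, with a common law of $(X,Y)$, such that*
$$TV(\mathcal P,\mathcal Q_0)\le\eta/\tau,\qquad TV(\mathcal Q_t,\mathcal Q_0)\le|t|/2,$$
*and, for every $t\in(0,\kappa]$,*
$$\mathrm{OPT}_{\mathcal F}(\mathcal Q_{-t})-\mathrm{OPT}_{\mathcal F}(\mathcal Q_t)\ge\delta .$$

*Proof.* Since $\delta>0$, the entropy $L=L(\kappa^2)$ is finite and $\rho\le\kappa^2$. Write $a_0=a_{\mathcal P}$ and $c_0=c_{\mathcal P}$. After possibly swapping the groups, $2\langle a_0,h\rangle=\tau+\eta$.

The set of all classifiers is convex, and $0$ is strictly feasible. Lagrange duality therefore gives $\lambda\ge0$ such that
$$(c_0-\lambda a_0)(2h-1)\ge0\quad\text{almost everywhere}. \tag{4}$$
In particular $\lambda\langle a_0,h\rangle\le\langle c_0,h\rangle\le1$, so $\lambda\le2/\tau$.

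Take $f$ and $b$ from Lemma 1, and let $R=R(f)$. Then $\mu(f\ne h)\le3\kappa+\rho\le4\kappa$. Put $\sigma=2f-1$ off $R$ and $\sigma=0$ on $R$. Every classifier $g$ satisfies
$$g-f=-\sigma|g-f|\quad\text{off }R. \tag{5}$$
Let $a'=a_0\mathbf 1[f=h]$ and $c'=c_0\mathbf 1[f=h]$. Both vanish on $R$.

**Groups.** Define
$$a_1=\begin{cases}\min(a',b)&\text{on }\{f=1\},\\ \max(a',b)&\text{on }\{f=0\},\\ b&\text{on }R.\end{cases}$$
On $\{f=h\}$ we have $|a_1-a_0|\le|b-(2h-1)|$. Hence $\|a_1-a_0\|\le13\kappa+8\kappa=21\kappa$, and the mean of $a_1$ is at most $21\kappa$ in absolute value.

If that mean is positive, cancel it by subtracting a constant on $\{f=1\}$. Otherwise, cancel it by adding a constant on $\{f=0\}$. Both sets have mass at least $(\tau+\eta)/2-4\kappa\ge(\tau+\eta)/4$. The resulting function $a_2$ has mean zero, and
$$\|a_2-a_0\|\le42\kappa,\qquad|a_2|\le1+\frac{84\kappa}{\tau+\eta}.$$
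By construction,
$$\sigma a_2\le\min(\sigma a',\sigma b)\ \text{ off }R,\qquad a_2=b\ \text{ on }R. \tag{6}$$

The number $V=2\langle a_2,f\rangle$ is within $2(42+3)\kappa$ of $\tau+\eta$, so $\tau+110\kappa\le V\le\tau+290\kappa$. Put $a=\tau a_2/V$. Then $a$ has mean zero, $2\langle a,f\rangle=\tau$, and
$$|a|\le\frac{\tau+84\kappa}{\tau+110\kappa}\le1-26\kappa,\qquad\|a-a_0\|\le42\kappa+\frac{290\kappa}\tau .$$
Equations (5) and (6) give $\langle a_2,g-f\rangle\ge\langle b,g-f\rangle$. By Lemma 1, any $g\in\mathcal F$ with $\langle a,g-f\rangle<0$ differs from $f$ on mass greater than $\kappa^3/L$. Outside $R\cup R(g)$, each such difference has absolute value one. Thus
$$g\in\mathcal F,\ \ \langle a,g-f\rangle<0\quad\Longrightarrow\quad\int_{\mathcal X\setminus R}|g-f|\,d\mu\ge\frac{\kappa^3}L-2\rho. \tag{7}$$

**Labels.** Put $c=(1-\kappa)c'+\kappa\sigma$ and $\lambda'=(1-\kappa)\lambda$. Then $|c|\le1$ and $\|c-c_0\|\le6\kappa$. By (4) and (6),
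$$\sigma(c-\lambda'a_2)\ge\kappa\ \text{ off }R,\qquad|c-\lambda'a_2|\le2/\tau\ \text{ on }R. \tag{8}$$

**The distributions.** Starting from $\mathcal P$, change $Z$ and $Y$ with the least conditional probabilities needed to obtain the functions $a$ and $c$. Call the result $\mathcal Q_0$. Then
$$TV(\mathcal P,\mathcal Q_0)\le\tfrac12\big(\|a-a_0\|+\|c-c_0\|\big)\le169\kappa/\tau\le\eta/\tau .$$
Obtain $\mathcal Q_t$ from $\mathcal Q_0$ in the same way, changing only $Z$, so that $a_{\mathcal Q_t}=(1+t)a$. This moves mass at most $|t|/2$.

**The jump.** Let $t>0$. On $\mathcal Q_{-t}$, the disparity of $f$ is $(1-t)\tau<\tau$. Members of $\mathcal F$ that converge to $f$ are eventually fair, so $\mathrm{OPT}_{\mathcal F}(\mathcal Q_{-t})\ge\mathrm{Acc}(f,\mathcal Q_0)$.

If $g\in\mathcal F$ is fair on $\mathcal Q_t$, then $\langle a,g-f\rangle<0$. By (5), (7) and (8),
$$\langle c,g-f\rangle\le\langle c-\lambda'a_2,g-f\rangle\le-\kappa\Big(\frac{\kappa^3}L-2\rho\Big)+\frac{2\rho}\tau\le-\delta .$$
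By (1), $\mathrm{OPT}_{\mathcal F}(\mathcal Q_t)\le\mathrm{Acc}(f,\mathcal Q_0)-\delta$. □

Theorem 1 allows the features to record the group perfectly under $\mathcal P$. In that case the record is wrong for at most an $\eta/\tau$ fraction of the population under $\mathcal Q_0$.

**Corollary 1 (Necessary Randomization).** *Let $\mathcal F$ be non-trivial with margin $\eta$ and have dimension at most $d$, where $d\ge1$. There is $c_\eta>0$, depending only on $\eta$, such that:*

1. *If $\mathcal F$ is $\rho$-randomized, then $\mathrm{OPT}_{\mathcal F}$ has a jump of at least $c_\eta/d-3\rho/\tau$ on $\mathcal B(\mu)$.*
2. *If $\mathcal F$ is robust, then on some distribution in $\mathcal B(\mu)$, every fair member within $c_\eta/(3d)$ of the optimum randomizes on mass greater than $\tau c_\eta/(6d)$.*

*Proof.* Take $h$ from Definition 2, choose $a_{\mathcal P}$ to attain its largest disparity, and set $Y=h(X)$. Then $h$ is a Fair BOC at tolerance $\tau+\eta$. Theorem 1 and Haussler's bound give part 1.

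For part 2, let $\mathcal F'$ consist of the members that randomize on mass at most $\tau c_\eta/(6d)$. It contains $0$ and $h$, so part 1 gives it a jump of at least $c_\eta/(2d)$ along some path $\mathcal Q_t$. As $t\downarrow0$, robustness of $\mathcal F$ yields
$$\mathrm{OPT}_{\mathcal F}(\mathcal Q_t)\ge\mathrm{OPT}_{\mathcal F'}(\mathcal Q_{-t})-o(1)\ge\mathrm{OPT}_{\mathcal F'}(\mathcal Q_t)+\frac{c_\eta}{2d}-o(1).$$
Any sufficiently small $t>0$ gives the required distribution. □

### 3.2. Robustness with Optimal Randomization

Let $\mu$ be atomless, and fix a measurable $\phi:\mathcal X\to[0,1)$ that is uniformly distributed under $\mu$. Let $\mathcal H$ be a deterministic class of dimension $d_0$. For $k\ge1$, define the cells $C_j=\phi^{-1}([\frac{j-1}k,\frac jk))$ and the classes
$$\mathcal H^{\rm det}_k=\{h\cdot\mathbf 1[\phi\in U]:\ h\in\mathcal H,\ U\text{ a union of at most }2k\text{ intervals}\},$$
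$$\mathcal H^{\rm rand}_k=\Big\{h\sum_jq_j\mathbf 1_{C_j}:\ h\in\mathcal H,\ q\in[0,1]^k\text{ with at most one fractional entry}\Big\}.$$
Both contain $\mathcal H$ and $0$. Both have dimension $O(d_0+k)$, by the standard bound for intersections of VC classes. The second is $(1/k)$-randomized, and is the 1-skeleton construction of OFL applied to cells.

**Lemma 2 (Repair within the Class).** *Let $\gamma\in[0,1]$, and let $\mathcal P$ give positive mass to both groups. For each $g$ in either class, there is $g'$ in the same class with $\Delta(g',\mathcal P)=(1-\gamma)\Delta(g,\mathcal P)$. Its loss in accuracy is at most:*

1. *$\gamma$, for $\mathcal H^{\rm rand}_k$;*
2. *$2\gamma+2/k$, for $\mathcal H^{\rm det}_k$, where we assume that $\phi(X)$ is atomless under $\mathcal P$.*

*Proof.* **Randomized class.** Fix the $h$ used by $g$. Accuracy and disparity are affine in $q$. The vector $(1-\gamma)q$ has the required disparity and loses at most $\gamma$ in accuracy. Maximize accuracy over the slice of $[0,1]^k$ with this disparity. Some maximizer is a vertex of the slice, and so has at most one fractional entry.

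**Deterministic class.** Assume $\Delta(g,\mathcal P)>0$. The negative case is symmetric, and the zero case is trivial. All masses below refer to the law of $\phi(X)$ under $\mathcal P$.

Write $U$ as $2k$ disjoint intervals, some possibly empty. Let $J_1,\dots,J_k$ be the $k$ lightest, each of mass at most $1/k$. Let $U'$ be the union of the others. Partition $[0,1)$ into intervals $I_1,\dots,I_k$ of mass $1/k$. The blocks $B_j=J_j\cup(I_j\cap U')$ partition $U$, and each has mass at most $2/k$.

The contributions $\Delta(h\mathbf 1[\phi\in B_j],\mathcal P)$ sum to $\Delta(g,\mathcal P)$. Hence the largest $\lceil\gamma k\rceil$ of them sum to at least $\gamma\Delta(g,\mathcal P)$. Erase these blocks one at a time. To erase $B_j$, first shrink $J_j$ to nothing, and then remove from $U'$ a growing initial segment of $I_j$.

The first step frees one of the $2k$ intervals, and the second uses at most one. So the classifier stays in the class. Its disparity varies continuously, and we stop when it reaches the target. The erased mass is at most $2\lceil\gamma k\rceil/k\le2\gamma+2/k$. □

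**Theorem 2 (Optimal Robustification).** *Let $\mathcal P,\mathcal P'$ give mass at least $\beta$ to each group, and let $TV(\mathcal P,\mathcal P')=\epsilon$. Their feature distributions need not be $\mu$. Their fair optima differ by at most:*

1. *$3\epsilon/(\beta\tau)$, for $\mathcal H^{\rm rand}_k$;*
2. *$5\epsilon/(\beta\tau)+2/k$, for $\mathcal H^{\rm det}_k$, if $\phi(X)$ is atomless under both.*

*Proof.* Let $g$ be fair on $\mathcal P$. By (2), $|\Delta(g,\mathcal P')|\le\tau+2\epsilon/\beta$. Apply Lemma 2 on $\mathcal P'$ with $\gamma=\min\{1,2\epsilon/(\beta\tau)\}$. The result is fair on $\mathcal P'$, and the change of distribution costs at most a further $\epsilon$ in accuracy. Take the supremum over $g$, and then exchange $\mathcal P$ and $\mathcal P'$. □

For $k\ge d_0$, these classes match both parts of Corollary 1 in their dependence on the dimension.

### 3.3. Learning from Samples

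A *proper learner* for $\mathcal F$ knows $\mu$ and $\epsilon\in[0,1]$. It receives $n$ independent samples from an adversarial distribution within total variation $\epsilon$ of an unknown $\mathcal P\in\mathcal B(\mu)$. It *succeeds with error $\alpha$* if it outputs a member of $\mathcal F$ that is fair on $\mathcal P$ and has accuracy at least $\mathrm{OPT}_{\mathcal F}(\mathcal P)-\alpha$.

Let $\alpha(\mathcal F,n,\epsilon)$ be the infimum of the errors with which some learner succeeds with probability at least $2/3$, for every $\mathcal P$ and every adversary.

**Lemma 3 (Three Lower Bounds).** *Let $\mathcal F$ be $\rho$-randomized and non-trivial with margin $\eta$. Put $\kappa=\eta/200$, $L=L(\kappa^2)$ and $\alpha=\alpha(\mathcal F,n,\epsilon)$. Then:*

1. *$\alpha\ge\kappa^4/L-3\rho/\tau$.*
2. *If $L>3$ and $\rho\le\kappa^2/8$, then $\alpha\ge(\kappa^2/8)\min\{1,\sqrt{L/(3n)}\}$.*
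3. *$\alpha\ge(\tau/4)\max\{\epsilon,1/(5\sqrt n)\}$.*

*Proof.* **Part 1.** Assume the bound $\delta$ is positive, and take the path $\mathcal Q_t$ from the proof of Corollary 1. Accuracy does not depend on $t$. So no output succeeds with error below $\delta$ on both $\mathcal Q_t$ and $\mathcal Q_{-t}$. The laws of the two samples are within $nt$ in total variation. For $t<1/(3n)$, the two success probabilities cannot both reach $2/3$.

**Part 2.** Suppose first that $L$ is finite, and take $f_j,u_j$ as in Lemma 1. Let $\theta=\min\{1,\sqrt{L/(3n)}\}$. Under $\mathcal P_j$, let $Z$ be an independent fair coin and let $c_{\mathcal P_j}=\theta(2u_j-1)$. Every classifier is then fair, and
$$\mathrm{Acc}(g,\mathcal P_j)=(1+\theta)/2-\theta\|g-u_j\| .$$
Success with error $\theta\kappa^2/8$ implies $\|g-f_j\|\le2\rho+\kappa^2/8<\kappa^2/2$, which identifies $j$.

Each $\mathcal P_j$ has KL divergence at most $\theta^2$ from the distribution $\mathcal P_\circ$ in which $Z$ and $Y$ are fair coins independent of each other and of $X$. By Fano's inequality, a uniformly random $j$ is identified with probability at most $(n\theta^2+\ln2)/L<2/3$. If $L$ is infinite, apply this argument to a finite separated set of size greater than $e^{3n}$.

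**Part 3.** Take $h$ from Definition 2, and let $v=\mu(h=1)>\tau/2$. Under $\mathcal P_\pm$, let $Z$ be an independent fair coin and let $c_{\mathcal P_\pm}=\pm\theta h$. The excess errors of any $g$ on these two distributions sum to $\theta v$. So no output succeeds on both with error below $\theta v/2$.

For $\theta=\epsilon$, the adversary can replace both distributions by $\mathcal P_\circ$. For $\theta=1/(5\sqrt n)$, Pinsker's inequality puts the two sample laws within $\theta\sqrt{2n}<1/3$ of each other. □

Parts 1 and 2 pull in opposite directions. A class of small entropy has a large jump, and a class of large entropy is hard to estimate.

**Theorem 3 (The Price of Determinism).** *Let $\mu$ be atomless, and let $\mathcal H$ be a deterministic class of finite dimension $d_0$ that is non-trivial with margin $\eta$. Assume the usual measurability conditions for uniform convergence. For all $n\ge1$ and $\rho,\epsilon\in[0,1]$,*
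$$\inf_{\substack{\mathcal F\supseteq\mathcal H\\ \mathcal F\ \rho\text{-randomized}}}\alpha(\mathcal F,n,\epsilon)=\Theta\Big(\epsilon+\min\big\{n^{-1/3},(\rho n)^{-1/2}\big\}\Big).$$
*The constants depend only on $\tau,\eta,d_0$. For $\rho=0$, the minimum is $n^{-1/3}$.*

*Proof.* **Lower bound.** Part 3 of Lemma 3 supplies the term $\epsilon$. Put $\rho_0=\tau\kappa^4/6$. If $\rho>\rho_0/3$, part 3 also gives $\Omega((\rho n)^{-1/2})$. Otherwise $\rho\le\kappa^2/8$, and there are three cases.

- If $L>3n^{1/3}$, part 2 gives $\Omega(n^{-1/3})$.
- If $L\le3n^{1/3}$ and $\rho L\le\rho_0$, part 1 gives $\kappa^4/(2L)=\Omega(n^{-1/3})$.
- If $L\le3n^{1/3}$ and $\rho L>\rho_0$, then $L>3$, and part 2 gives $\Omega(\sqrt{L/n})=\Omega((\rho n)^{-1/2})$.

**Upper bound.** Use either class from Section 3.2. Estimate accuracy by its sample average, and disparity by the sample average $\hat\Delta(g)$ of $2g(X)(\mathbf 1[Z=A]-\mathbf 1[Z=D])$. By uniform convergence, with probability at least $2/3$, all these estimates are within
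$$\xi=C\big(\epsilon+\sqrt{(d_0+k)/n}\big)$$
of their values under $\mathcal P$. Here $C$ is an absolute constant.

If $\xi>\tau/2$, output $0$, whose error is at most $1<2\xi/\tau$. Otherwise, maximize estimated accuracy, to within $\xi$, subject to $|\hat\Delta(g)|\le\tau-\xi$. The output is fair on $\mathcal P$. Lemma 2 with $\gamma=2\xi/\tau$ turns every fair member into one that satisfies the empirical constraint.

The error is therefore $O(\xi/\tau)$ for $\mathcal H^{\rm rand}_k$ and $O(\xi/\tau+1/k)$ for $\mathcal H^{\rm det}_k$. Choose the better of $\mathcal H^{\rm det}_{\lceil n^{1/3}\rceil}$ and, when $\rho>0$, $\mathcal H^{\rm rand}_{\lceil1/\rho\rceil}$. □

The classes in Theorem 3 may grow with $n$. A fixed deterministic class cannot achieve vanishing error at all.

**Corollary 2 (Impossibility of Deterministic Proper Fair Learning).** *For every $\mu$ and every non-trivial $0$-randomized class $\mathcal F$, we have $\inf_n\alpha(\mathcal F,n,0)>0$.*

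*Proof.* Use part 1 of Lemma 3 if $L$ is finite, and part 2 if it is infinite. □

## 4. Comparison with Previous Work

The closest work is OFL, from which we take the notion of robustness and the 1-skeleton construction. OFL proposes that construction for general classes, and objects to the heavy randomization of Blum et al. (2024). Corollary 1 limits every such proposal once the true group may be unobserved. The guarantees of Blum et al. compare an enlarged group-aware class with the original class. Our question is whether a class is robust relative to its own optimum.

Earlier negative results use specially constructed classes. This holds for Konstantinov & Lampert (2022), whose bounds also vanish with the noise rate when the group masses are fixed. In Neyman–Pearson classification, Rigollet & Tong (2011) give an example built from two base classifiers in which any tightening of the constraint has a constant cost. They avoid the problem through convexity. Theorem 1 shows that, for parity constraints, such an obstruction is present in every non-trivial deterministic VC class, under every feature distribution.

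Standard learning guarantees let the output exceed the tolerance slightly (Agarwal et al., 2018; Chamon & Ribeiro, 2020). Corollary 2 shows that this slack cannot be removed for proper deterministic learning. Hou & Zhang (2024) meet the tolerance with high probability, and obtain rates under regularity assumptions on the conditional distributions. We make no such assumptions. The threshold form (4) and the factor $1/\tau$ are known from their work and from Xian & Zhao (2024).

Randomness can be removed on atomless spaces (Dvoretzky et al., 1951), or approximately removed by hashing (Cotter et al., 2019). These operations leave the original class, so our lower bounds do not forbid them. Instead, the bounds show how large a class must be if such repairs are to stay inside it.

Soft-minimum smoothing is a standard tool, and part 2 of Lemma 3 is a standard packing argument in the spirit of Benedek & Itai (1991). Lemma 1 is reminiscent of disagreement regions in active learning (Hanneke, 2014). To our knowledge, the lemma and the tradeoffs derived from it are new.

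## 5. Conclusion

When the true group may be unobserved and features are atomless, the least fraction of randomized decisions that makes a non-trivial class of dimension $d$ robust has order $1/d$. Refusing all randomization slows proper fair learning from $n^{-1/2}$ to $n^{-1/3}$.

Several questions remain. Our constants are small, and we have not determined the optimal dependence on $\tau$ or on the number of groups. The hard distributions need not have smooth conditional probabilities. Finally, we count the individuals whose decisions are randomized, and one could instead measure the average variance of those decisions.

## Impact Statement

This work is theoretical. It identifies a conflict among three common requirements: not using the protected attribute, not deciding by lottery, and certifying that a model is nearly the best compliant one in its family. The results are worst-case and do not imply that any particular deployed model is fragile.

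## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.

Anonymous. Optimal fair learning robust to adversarial distribution shift. Manuscript submitted to ICML, n.d.

Benedek, G. M. and Itai, A. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

Blum, A., Okoroafor, P., Saha, A., and Stangl, K. M. On the vulnerability of fairness constrained learning to malicious noise. *AISTATS*, 2024.

Borwein, J. M. and Preiss, D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*, 303, 1987.

Borwein, J. M. and Zhu, Q. J. *Techniques of Variational Analysis*. Springer, 2005.

Chamon, L. F. O. and Ribeiro, A. Probably approximately correct constrained learning. *NeurIPS*, 2020.

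Cotter, A., Gupta, M., and Narasimhan, H. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

Dvoretzky, A., Wald, A., and Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

Hanneke, S. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Hou, X. and Zhang, L. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

Kearns, M. and Li, M. Learning in the presence of malicious errors. *STOC*, 1988.

Konstantinov, N. and Lampert, C. H. Fairness-aware PAC learning from corrupted data. *JMLR*, 23, 2022.

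Rigollet, P. and Tong, X. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 12, 2011.

Xian, R. and Zhao, H. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

## A. Missing Results from Section 3

### A.1. Proof of Claim 1

Let $Y=\mathbf 1[x_1>0]$, and let $\Phi$ be the standard normal distribution function. Put
$$v(\theta)=|\Phi(\theta)-\tfrac12|,\qquad W(\theta)=\min\{\tau+v(\theta),\tfrac12-v(\theta)\}.$$
As a function of $u=\Phi(\theta)$, $W$ is $1$-Lipschitz and vanishes at $u=0$ and $u=1$. Let $a(x)=-\frac12\,dW/du$, evaluated at $u=\Phi(x_1)$. Define $\mathcal Q_t$ by $a_{\mathcal Q_t}=(1+t)a$ for $0\le t\le1$.

The threshold $\mathbf 1[x_1>\theta]$ has disparity $(1+t)W(\theta)$ and accuracy $1-v(\theta)$. Since $W(0)=\tau$, the fair optimum on $\mathcal Q_0$ is $1$.

Now let $t>0$. A halfspace with nonpositive weight on $x_1$ has accuracy at most $1/2$. Any other halfspace is almost surely $\mathbf 1[x_1>T]$, where $T$ is Gaussian or constant and independent of $x_1$. If it is fair, then $\mathbb EW(T)<\tau$.

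Let $p_0,p_1,p_2$ be the probabilities of $|T|\le1$, $1<|T|\le3$ and $|T|>3$. We claim that $p_1\ge e^{-8}\min\{p_0,p_2\}$. This is clear for constant $T$. Otherwise, assume by symmetry that $\mathbb ET\ge0$.

- If $\mathbb ET\ge1$, reflection about $1$ gives $p_1\ge p_0$.
- If $\mathbb ET<1$ and the variance is at least $1$, the density varies by a factor of at most $e^8$ on $[-3,3]$. So $p_1\ge e^{-8}p_0$.
- Otherwise, moving a point with $|\theta|>1$ two units outward multiplies its density by at most $e^{-2}$. So $p_2\le e^{-2}(p_1+p_2)$, which gives $p_1\ge p_2$.

Let $w_0=1-\Phi(3)$ and $\tau_0=e^{-8}w_0/2$. We have $W\ge\tau$ on $|\theta|\le1$ and $W\ge w_0$ on $1<|\theta|\le3$. If $p_1\ge e^{-8}p_2$, then $\mathbb EW(T)-\tau\ge(w_0-\tau)p_1-\tau p_2\ge0$, which contradicts fairness.

Hence $p_1\ge e^{-8}p_0$, and $\tau>w_0p_1\ge w_0e^{-8}p_0$. Since $W=\frac12-v$ on $|\theta|>1$, the accuracy exceeds $1/2$ by
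$$\mathbb E[\tfrac12-v(T)]\le p_0/2+\mathbb EW(T)\le C\tau.\qquad\square$$

### A.2. Perfectly Observed Groups

**Claim 2 (Four Randomized Points Suffice).** *Let $\mathcal X$ be a standard Borel space. Consider only distributions in which $Z$ is a fixed function of $X$ and both groups have positive mass. Every deterministic class $\mathcal H$ of dimension $d_0$ has an extension of dimension $O(d_0+1)$ whose members randomize on at most four points and whose fair optimum is $3$-Lipschitz in total variation.*

*Proof.* Fix a measurable injection $\phi:\mathcal X\to\mathbb R$. A *threshold* equals $1$ where $\phi<\theta$, equals some $q\in[0,1]$ where $\phi=\theta$, and equals $0$ elsewhere. We allow $\theta=\pm\infty$. Thresholds are totally ordered pointwise.

The extension consists of the classifiers that equal $T_z+(T'_z-T_z)h$ on each group $z$, where $h\in\mathcal H$ and $T_z\le T'_z$ are thresholds. It has the stated dimension and randomization. On either group, it is closed under taking the minimum or maximum with a threshold.

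Let $g$ be fair on $\mathcal P$, and let $TV(\mathcal P,\mathcal P')=\epsilon$. On each group, sweep a threshold and take its minimum or maximum with $g$, until the selection rate under $\mathcal P'$ equals the original rate under $\mathcal P$. The parameter $q$ makes this sweep continuous across atoms.

The result is fair on $\mathcal P'$. The change is monotone on each group, so by (2) it has $L_1(\mathcal P')$ norm at most $2\epsilon$. Accuracy therefore falls by at most $3\epsilon$ in total. Exchanging $\mathcal P$ and $\mathcal P'$ completes the proof. □

## B. Equal Opportunity and Predictive Equality

Let $\Delta_y(g,\mathcal P)=\mathbb E[g\mid A,Y=y]-\mathbb E[g\mid D,Y=y]$. Equal Opportunity requires $|\Delta_1|\le\tau$, Predictive Equality requires $|\Delta_0|\le\tau$, and Equalized Odds requires both. A constraint that conditions on a null event is treated as satisfied. Definition 2 is unchanged.

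**Claim 3.** *Corollaries 1 and 2, and the lower bound of Theorem 3, hold for each of these three notions.*

*Proof.* Take $f,\sigma,a$ from the proof of Theorem 1, applied as in Corollary 1. Let $p(1\mid x)=(1+\kappa\sigma(x))/2$, $p(0\mid x)=1-p(1\mid x)$, and $p(y)=\int p(y\mid x)\,d\mu$. Redefine $\mathcal Q_t$ by
$$\Pr[Z=z,Y=y\mid x]=\tfrac12\big(p(y\mid x)\pm(1+t)\,a(x)\,p(y)\big),$$
with the plus sign for $z=A$. These numbers are nonnegative for $|t|\le\kappa$, because $(1+\kappa)^2(1-26\kappa)\le1-\kappa$.

Each pair $(z,y)$ has mass $p(y)/2$. Consequently
$$\Delta_0(g,\mathcal Q_t)=\Delta_1(g,\mathcal Q_t)=2(1+t)\langle a,g\rangle,$$
and all three notions have the same fair classifiers as in Theorem 1. By (5), the accuracy of $g$ is below that of $f$ by exactly $\kappa\int_{\mathcal X\setminus R}|g-f|\,d\mu$. So (7) again gives a jump of at least $\delta$.

This proves Corollary 1 and part 1 of Lemma 3. In parts 2 and 3, $Z$ is independent of $(X,Y)$, so every classifier satisfies all three notions. The remaining deductions are unchanged. □
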